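# CapSGD: The Exact Price of Unknown Sampling Costs in Large Strongly Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-aware importance sampling needs the cost of every component, and HeteRSGD learns these costs by passing through the data. We determine what is possible when the sampling budget tends to infinity but is a vanishing fraction of one pass. We assume smooth components, a strongly convex average, known bounds on the component gradients at the optimum, and costs in $[1,R]$. We compare the mean squared gradient of an algorithm's output with the asymptotic error of HeteRSGD evaluated at those bounds. Over all randomized first-order algorithms, the best worst-case ratio converges to $1$ if the costs are known. If they are unknown, it converges to $(1+\sqrt R)^2/(4\sqrt R)$ when evaluations must be completed, and to an explicit number $\gamma(R)<2$ when they may be interrupted. As $R\to\infty$, $\gamma(R)=2-(8\pi^2+o(1))/\ln^2R$. Interruption lowers the worst-case ratio exactly when $R$ exceeds the square of the golden ratio. For random costs, the ratio against a benchmark that restarts evaluations optimally is of order $\ln R$.

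## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1.1}$$

where one evaluation of $\nabla f_i$ costs $c_i$. Chen et al. (2023) showed that the best limiting sampling probabilities for averaged stochastic gradient descent (SGD) are proportional to $G_i/\sqrt{c_i}$, with $G_i=\|\nabla f_i(x^*)\|$. After spending a budget $B$, their method HeteRSGD has asymptotic squared gradient error $\rho^*/B$, where

$$\rho^*=\Big(\frac1n\sum_{i=1}^nG_i\sqrt{c_i}\Big)^2.\tag{1.2}$$

This can be arbitrarily smaller than the constant of uniform or gradient-norm sampling.

HeteRSGD estimates $c_i$ from earlier evaluations of $f_i$. Accordingly, its central limit theorem keeps $n$ fixed, and its finite-time bound requires at least $n$ samples. Yet SGD is often chosen because one pass is unaffordable. Almost every sampled component is then new, and its cost, such as the running time of a solver, is not known until it has been paid. This raises the question:

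*How much of the gain from cost-aware sampling survives when there is no time to learn the costs?* (P)

We answer (P) with exact constants. To isolate the role of the costs, we give the algorithm upper bounds $G_i$ on $\|\nabla f_i(x^*)\|$ and use these in (1.2). The bounds may all be equal.

The answer depends on whether an evaluation can be interrupted. If it cannot, no algorithm improves on the constant of sampling proportionally to $G_i$. If it can, a random cap on each evaluation recovers $\rho^*$ within a factor of two, and no smaller factor works for all cost ranges.

Our contributions, for smooth components with a strongly convex average and costs in $[1,R]$, are the following.

1. For $B\to\infty$ and $B=o(n)$, we find the exact local minimax error at every cost distribution, in three models: known costs, unknown costs without interruption, and unknown costs with interruption. The lower bounds cover all randomized first-order algorithms. The matching upper bound holds at finite budgets, uniformly in $n$ and $d$.
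2. We compute the worst-case ratio to $\rho^*/B$ for every $R$. With interruption it is the root $\gamma(R)$ of an explicit equation when $R$ exceeds the squared golden ratio. We construct an optimal cap and a least favorable cost distribution.
3. For random costs, we show that an informed algorithm attains the analogue of (1.2) with optimal restart times. For large $R$, the price of not knowing the cost laws then lies between $\ln R-O(\ln\ln R)$ and $\frac\pi2(1+\ln R)$.

**Related Work** The optimality result of Chen et al. (2023) compares importance-sampled SGD schemes with one another. Mohri et al. (2026) give finite-time guarantees and a lower bound for general algorithms on convex Lipschitz sums. Their costs are known, and their bounds match up to constants under a cost-uniformity condition.

Random truncation followed by reweighting, often called Russian roulette, is classical. So is its assessment by the product of work and variance (Glynn and Whitt, 1992). Rhee and Glynn (2015) and Kahalé (2019) optimize the truncation law for a given cost and variance profile, and our problem (2.2) has their form. Beatson and Adams (2019) use such estimators in SGD. Abernethy et al. (2015) buy data of unknown cost using random prices with tail proportional to $c^{-1/2}$. A rejected offer is free in their model, whereas an interrupted evaluation must be paid for. What we add is the sharp comparison with an informed algorithm, and the proof that no adaptive algorithm does better.

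Luby et al. (1993) found the optimal restart rule for one randomized computation, and proved that not knowing its running-time law costs a logarithmic factor. Section 5 adapts their ideas. Maranjyan et al. (2024) put time limits on workers in parallel SGD, where the delay is attached to the worker rather than to the sampled data. Our optimizer follows the streaming variance-reduction approach of Frostig et al. (2015), and our lower bound uses the van Trees argument (Gill and Levit, 1995).

**Organization** Section 2 defines the models and solves the sampling design problem. Section 3 gives the algorithm, and Section 4 states the minimax results. Section 5 treats random costs. All proofs are in the appendices.

## 2 SAMPLING UNDER UNKNOWN COSTS

**Notations** The norm is Euclidean, $a\wedge b=\min(a,b)$, and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. The golden ratio is $\varphi=(1+\sqrt5)/2$. We fix $d\ge1$, $0<\mu\le L$, $D>0$, $0<G_-\le G_+$ and $R\ge1$. Algorithms know these parameters and the numbers $G_1,\dots,G_n\in[G_-,G_+]$. We write $\bar G=\frac1n\sum_iG_i$ and $q_i=G_i/(n\bar G)$.

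**Assumption 2.1.** *Each $\nabla f_i$ is $L$-Lipschitz and $f$ is $\mu$-strongly convex. Its minimizer satisfies $\|x^*\|\le D$ and $\|\nabla f_i(x^*)\|\le G_i$ for all $i$.*

**Assumption 2.2.** *An evaluation of component $i$ at $x$ finishes once it has received $c_i\in[1,R]$ units of work. It then reveals $f_i(x)$, $\nabla f_i(x)$ and its cost. Before that, it reveals only that it is unfinished.*

An algorithm is a randomized procedure that takes finitely many steps and returns a point $\hat x$. Each step grants work to a new or unfinished evaluation. Only work actually performed is charged, and work stops when the total reaches $B$. We consider three models:

- **known:** the algorithm is told all $c_i$.
- **full:** it is not told the costs, and must run each evaluation until that evaluation finishes or the budget ends.
- **cap:** it is not told the costs, and may pause, resume or abandon evaluations.

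Our upper bounds use a *sampling rule*. Given $i$ and $x$, a rule performs a random amount of work $Z$ and returns a weight $w\ge0$ with $\mathbb E[w\mid i]=1$. Whenever $w>0$, it must have completed an evaluation of $\nabla f_i(x)$. The law of $(Z,w)$ does not depend on $x$, and each call uses fresh randomness. For $i\sim q$,

$$g(x)=\frac{w}{nq_i}\nabla f_i(x)\tag{2.1}$$

is unbiased for $\nabla f(x)$. Put $W=\mathbb EZ$ and $V=\mathbb Ew^2$. The expected work times the variance of $g(x^*)$ is at most $\bar G^2WV$.

Let $P_c=\sum_iq_i\delta_{c_i}$ be the cost distribution of the instance. Each model has a natural rule.

- With known costs, evaluate with probability $c_i^{-1/2}$ and then set $w=\sqrt{c_i}$. Otherwise set $w=0$.
- Without interruption, always evaluate and set $w=1$.
- With interruption, choose a nonincreasing left-continuous $K:(0,R]\to(0,1]$. Draw a cap $\tau\in[0,R]$ with $\mathbb P(\tau\ge t)=K(t)$, grant $\tau$ units of work, and set $w=\mathbf 1\{c_i\le\tau\}/K(c_i)$.

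On a component of cost $c$, the third rule has expected work $W_K(c)=\int_0^cK(t)\,dt$, and its weight has second moment $1/K(c)$. For $C\sim P$, the resulting products $WV$ are

$$\Phi_{\rm known}(P)=(\mathbb E\sqrt C)^2,\qquad \Phi_{\rm full}(P)=\mathbb EC,$$

$$\Phi_{\rm cap}(P)=\inf_K\ \mathbb E[W_K(C)]\;\mathbb E[1/K(C)].\tag{2.2}$$

In particular, $\rho^*=\bar G^2\Phi_{\rm known}(P_c)$. Problem (2.2) has a dual, which will supply our hard instances.

**Proposition 2.3.** *For every law $P$ on $[1,R]$, the infimum (2.2) is attained by some $K$ with values in $[R^{-1/2},1]$. Moreover, $\Phi_{\rm cap}(P)$ is the maximum of $(\mathbb E\psi(C))^2$ over bounded $\psi\ge0$ satisfying*

$$\mathbb E[\psi(C)^2;\,C\le\tau]\le\mathbb E[C\wedge\tau]\quad\text{for all }\tau\ge0.\tag{2.3}$$

The choice $K(t)=1\wedge t^{-1/2}$ has $W_K(c)=2\sqrt c-1$ and $1/K(c)=\sqrt c$. Hence $\Phi_{\rm cap}\le2\Phi_{\rm known}$. The next theorem gives the best factor for each range.

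**Theorem 2.4.** *Over all laws $P$ on $[1,R]$,*

$$\max_P\frac{\Phi_{\rm full}(P)}{\Phi_{\rm known}(P)}=\kappa(R):=\frac{(1+\sqrt R)^2}{4\sqrt R},\qquad \max_P\frac{\Phi_{\rm cap}(P)}{\Phi_{\rm known}(P)}=\gamma(R).$$

*If $R\le\varphi^2$, then $\gamma(R)=\kappa(R)$. If $R>\varphi^2$, then $\gamma(R)<\kappa(R)$, and $\gamma(R)$ is the unique $\gamma\in(\frac{2+\sqrt5}4,2)$ with*

$$\ln R=\ln\frac{4\gamma+1}2+2\sqrt{\frac\gamma{2-\gamma}}\left[\arcsin\sqrt{\gamma-1}+\arcsin\left((4\gamma-5)\sqrt{\frac\gamma{8\gamma+2}}\right)\right].\tag{2.4}$$

*One $K$, depending only on $R$, guarantees the factor $\gamma(R)$ for all $P$. As $R\to\infty$, $2-\gamma(R)\sim8\pi^2/\ln^2R$.*

For $R>\varphi^2$, the least favorable law has atoms at $1$ and $R$ and a density on an interval $(1,b)$ with $b<R$. On that interval its hazard rate is $K^2$, which makes all caps in $[1,b]$ equally efficient. Both results are proved in Appendix A.

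## 3 THE CapSGD ALGORITHM

Call a rule *$H$-bounded* if $H\ge R$ and $Z,w\le H$ always. The three rules above are $R$-bounded when $K\ge R^{-1/2}$.

CapSGD spends almost all of its budget estimating the gradient at one point near the optimum. It then converts that estimate into a solution. Below, $\mathrm{PSGD}(u,r,v)$ denotes the last iterate of $m$ steps of projected SGD on the ball with center $u$ and radius $r$. It starts at $u$, uses step sizes $1/(\mu k)$, and draws a fresh gradient estimate $v(x)$ at each step.

**Algorithm 1** CapSGD

**Require:** a budget $B$ and an $H$-bounded rule. Set $m=\lceil B^{3/4}\rceil$ and $B'=B-5mH$.

1. *Optional tuning.* Complete $m$ evaluations with indices drawn from $q$. Use the cap rule whose $K$ minimizes the average of $W_K+1/K$ over the observed costs, subject to $R^{-1/2}\le K\le1$.
2. *Warm start.* Set $y=\mathrm{PSGD}(0,D,g)$.
3. *Estimation.* Draw independent copies of $g(y)$ until their total work is at least $B'$. Let $\hat g$ be their average.
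4. *Correction.* Return $\hat x=\mathrm{PSGD}(y,\|\hat g\|/\mu,v)$, where
$$v(x)=\hat g+\frac w{nq_i}\big(\nabla f_i(x)-\nabla f_i(y)\big).$$
The rule is applied at $x$. If $w>0$, an evaluation at $y$ is then run to completion.

In Step 1, $K$ may be taken constant between consecutive observed costs, so tuning is a finite convex program.

## 4 MINIMAX ANALYSIS

Throughout this section, instances satisfy Assumptions 2.1 and 2.2, and $\star$ denotes one of the three models.

### 4.1 Finite-Budget Upper Bound

**Theorem 4.1.** *There is a constant $A$, depending only on $\mu,L,D,G_\pm,H$, such that the following holds for all $n,d$ and $B\ge A$. With a fixed $H$-bounded rule, CapSGD spends at most $B$ and satisfies*

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{\bar G^2}B\big(WV+AB^{-1/4}\big).\tag{4.1}$$

*With the rule of Section 2 for model $\star$, and with tuning in the cap model, (4.1) holds with $\Phi_\star(P_c)$ in place of $WV$.*

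Neither the required budget nor the remainder depends on $n$. The proof is in Appendix B.

### 4.2 Local Lower Bound

For a set $\mathcal N$ of laws on $[1,R]$, define

$$\mathcal R_\star(\mathcal N)=\inf_{\text{algorithms}}\ \sup_{\text{instances with }P_c\in\mathcal N}\mathbb E\|\nabla f(\hat x)\|^2,$$

where the algorithms belong to model $\star$ and have budget $B$. In all limits below, the $G_i\in[G_-,G_+]$ may vary arbitrarily with $n$.

**Theorem 4.2.** *Let $\mathcal N$ be a weak neighborhood of a law $P$ on $[1,R]$. If $B\to\infty$ and $B/n\to s\in[0,\infty)$, then*

$$\liminf\frac{\sqrt{B\,\mathcal R_\star(\mathcal N)}}{\bar G}\ge\sqrt{\Phi_\star(P)}-\frac{G_+}{G_-}\sqrt s.$$

At $s=0$, this gives the same constant as Theorem 4.1, even though the algorithm may depend on $P$.

The proof attaches to each component a random sign whose bias is $\theta\psi(c_i)$, for a small unknown $\theta$. Condition (2.3) implies that one unit of work yields at most about one unit of Fisher information on $\theta$. This remains true however evaluations are interleaved. Appendix C contains the details.

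### 4.3 Comparison with HeteRSGD

Define the *price* of model $\star$ by

$$\Pi_\star=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\frac{B\,\mathbb E\|\nabla f(\hat x)\|^2}{\rho^*}.$$

**Theorem 4.3 (Exact prices).** *For fixed $R$, as $B\to\infty$ with $B/n\to0$,*

$$\Pi_{\rm known}\to1,\qquad\Pi_{\rm full}\to\kappa(R),\qquad\Pi_{\rm cap}\to\gamma(R).$$

Evaluating the formulas of Theorem 2.4 gives the following rounded values.

| Cost range $R$ | Without interruption, $\kappa(R)$ | With interruption, $\gamma(R)$ |
|---|---|---|
| 11.6 | 1.42 | 1.25 |
| 169 | 3.77 | 1.50 |
| 46,700 | 54.5 | 1.75 |

When $G_i=\|\nabla f_i(x^*)\|$, the quantities $\bar G^2\Phi_{\rm known}(P_c)$ and $\bar G^2\Phi_{\rm full}(P_c)$ are the constants $\rho(p^*_{Hete})$ and $\rho(p^*_{SRG})$ of Chen et al. (2023). So in this regime their constant is minimax among all informed algorithms, including those with memory or variance reduction. With unknown costs and no interruption, its whole advantage over gradient-norm sampling is lost.

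Theorem 4.2 also explains their one-pass threshold. Take $G_-=G_+$, and let the budget be a fraction $\nu=s/\mathbb EC<1$ of the cost of a pass. The lower bound in the full model is then $(1-\sqrt\nu)^2$ times the constant of uniform SGD. Thus, at any fixed fraction of a pass, the mean-square gain over that constant stays bounded however heterogeneous the costs are.

The results also hold for the losses $2\mu(f(\hat x)-f(x^*))$ and $\mu^2\|\hat x-x^*\|^2$. Both are at most $\|\nabla f(\hat x)\|^2$, with equality on our hard instances.

## 5 EXTENSION

Suppose now that each evaluation of component $i$ has an independent cost drawn from a law $\lambda_i$ on $[1,R]$, with mean $c_i$. In the known model, the algorithm is told these laws.

Restarting a slow evaluation can now help. The optimal restart time of Luby et al. (1993) is

$$\ell(\lambda)=\min_{1\le t\le R}\frac{\mathbb E[T\wedge t]}{\mathbb P(T\le t)},\qquad T\sim\lambda.$$

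It lies between $1$ and the mean of $\lambda$. Define $\Pi^\circ_\star$ like $\Pi_\star$, over instances with random costs, but with $\rho^*$ replaced by

$$\rho^\circ=\Big(\frac1n\sum_iG_i\sqrt{\ell(\lambda_i)}\Big)^2\le\rho^*.$$

**Theorem 5.1.** *Theorem 4.3 remains true with random costs. In the same limit, $\Pi^\circ_{\rm known}\to1$, and for all sufficiently large fixed $R$,*

$$\ln R-O(\ln\ln R)\le\liminf\Pi^\circ_{\rm cap}\le\limsup\Pi^\circ_{\rm cap}\le\frac\pi2(1+\ln R).$$

The upper bound randomizes both the cap of each attempt and the number of attempts. The proof is in Appendix D.

## 6 CONCLUSION

With known gradient bounds and a large budget well below one pass, cost-aware sampling can be matched within a factor of two without knowing any individual cost, provided evaluations can be interrupted. The exact factor is $\gamma(R)$. Without interruption it grows like $\sqrt R/4$. We have not determined the exact prices at a positive fraction of a pass, or the leading constant in Theorem 5.1.

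# Supplementary Materials

## A PROOFS FOR RESULTS IN SECTION 2

*Proof of Proposition 2.3.* The product in (2.2) is invariant under scaling of $K$. We may therefore allow all bounded, positive, nonincreasing, left-continuous $K$. Put

$$J_P(K)=\mathbb E[W_K(C)+1/K(C)].$$

Optimizing the scale gives $\inf_KJ_P(K)=2\sqrt{\Phi_{\rm cap}(P)}$.

Let $r=R^{-1/2}$. Clipping $K$ to $[r,1]$ does not increase $W_K(c)+1/K(c)$ at any $c\in[1,R]$, for the following reasons.

- If $K(c)>1$, clipping from above lowers $W_K(c)$ by at least $K(c)-1$. It raises $1/K(c)$ by only $1-1/K(c)$.
- If $K(c)<r$, clipping from below raises $W_K(c)$ by at most $R(r-K(c))$. It lowers $1/K(c)$ by $(r-K(c))/(rK(c))$, which is at least as large.

By Helly's selection theorem and bounded convergence, a clipped minimizing sequence has a subsequence converging to a minimizer $K$. Passing to its left-continuous version preserves $W_K$ and does not increase $1/K$.

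Optimality under scaling gives $\mathbb EW_K(C)=\mathbb E[1/K(C)]=\sqrt{\Phi_{\rm cap}(P)}$. The right derivative of $J_P(K+\epsilon\mathbf 1_{(0,\tau]})$ at $\epsilon=0$ is nonnegative, and this is (2.3) for $\psi=1/K$.

Conversely, let $\psi$ satisfy (2.3), and let $K\le1$ be any cap rule. Averaging (2.3) over its cap gives $\mathbb EW_K(C)\ge\mathbb E[\psi(C)^2K(C)]$. By Cauchy–Schwarz, the product in (2.2) is at least $(\mathbb E\psi(C))^2$. □

*Proof of Theorem 2.4.* **No interruption.** Let $r=\sqrt R$. For $c\in[1,R]$,

$$c+r\le(1+r)\sqrt c,\tag{A.1}$$

with equality only at the endpoints. Thus

$$2\sqrt{r\,\mathbb EC}\le\mathbb EC+r\le(1+r)\mathbb E\sqrt C,$$

which gives the Kantorovich-type bound $\kappa(R)$. Equality holds for the law with mass $r/(1+r)$ at $1$ and mass $1/(1+r)$ at $R$, since its mean is $r$.

**Interruption, $R\le\varphi^2$.** Taking $K\equiv1$ gives $\gamma(R)\le\kappa(R)$. For the two-point law above, take $\psi^2\equiv r$. Condition (2.3) is trivial for $\tau<1$ and is an equality for $\tau\ge R$. For $1\le\tau<R$, it follows from $r^2/(1+r)\le1$, which is equivalent to $r\le\varphi$. Proposition 2.3 then gives $\gamma(R)=\kappa(R)$.

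**Construction of the cap.** Put $\gamma_0=(2+\sqrt5)/4$. We fix $\gamma\in(\gamma_0,2)$ and construct a range $R$ whose worst ratio is $\gamma$. Set

$$a=\sqrt\gamma,\qquad\omega=\sqrt{2-\gamma},\qquad u_0=-\sqrt{\gamma-1},\qquad u_1=a\,\frac{4\gamma-5}{4\gamma-1}.$$

Then

$$\frac1{a-u_0}=a+u_0,\qquad\frac1{a-u_1}=a-\frac1{4a}.$$

Since $16\gamma(\gamma-1)>1$, we have $u_0<u_1<a$. Let $u$ solve

$$t\,u'(t)=\frac{u^2+\omega^2}{2(a-u)},\qquad u(1)=u_0.$$

It increases and reaches $u_1$ at a finite time $b>1$. Define

$$R=b\Big(\frac{4\gamma+1}{4\gamma-1}\Big)^2,\qquad K(t)=\frac1{\sqrt t\,(a-u(t))}\quad(1\le t\le b),$$

and extend $K$ by constants to $(0,1]$ and $[b,R]$.

Because $a^2+\omega^2=2$, the derivative of $\sqrt t\,(a+u(t))$ is $K(t)$. Its value at $1$ is $K(1)$. It therefore equals $W_K(t)$, and

$$W_K(t)+1/K(t)=2a\sqrt t\qquad(1\le t\le b).\tag{A.2}$$

Differentiating gives

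$$(1/K)'=t^{-1/2}\Big(a-\frac1{a-u}\Big)\ge\frac1{4a\sqrt t}>0.$$

Also $K(1)=1/(a-u_0)<1$, so $K$ is a valid cap rule.

Next,

$$K(b)\sqrt b=\frac{4\gamma-1}{4a},\qquad K(b)\sqrt R=\frac{4\gamma+1}{4a}.\tag{A.3}$$

For $b\le t\le R$, it follows that

$$W_K(t)+\frac1{K(t)}-2a\sqrt t=(\sqrt t-\sqrt b)\big(K(b)(\sqrt t+\sqrt b)-2a\big)\le0,$$

with equality at $R$. Hence every $P$ satisfies

$$\mathbb E[W_K(C)]\,\mathbb E[1/K(C)]\le J_P(K)^2/4\le\gamma(\mathbb E\sqrt C)^2.$$

**The least favorable law.** Let $P$ have mass $K(1)^2$ at $1$ and survival function

$$S(t)=\mathbb P(C>t)=(1-K(1)^2)\exp\Big(-\int_1^tK(v)^2\,dv\Big)\qquad(1\le t\le b).$$

Place the remaining mass $S(b)$ at $R$, and take $\psi=1/K$. The density on $(1,b)$ is $K^2S$. So for $1\le\tau\le b$,

$$\mathbb E[\psi(C)^2;C\le\tau]=1+\int_1^\tau S(t)\,dt=\mathbb E[C\wedge\tau].$$

On $(b,R)$, the left side is constant and the right side increases. At $R$, the left side jumps by $S(b)/K(b)^2$. By (A.3), $K(b)^2(R-b)=1$, so this jump restores equality.

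Thus (2.3) holds, with equality on $\{0\}\cup[1,b]\cup\{R\}$. The cap defined by $K$ is supported on this set. Averaging over it gives $\mathbb E[1/K(C)]=\mathbb EW_K(C)$. The identity in (A.2) holds on the whole support of $P$, so $\mathbb E\psi(C)=a\,\mathbb E\sqrt C$. By Proposition 2.3, the worst ratio for this $R$ is exactly $\gamma$.

This law has interior mass, where (A.1) is strict. Therefore $\gamma\le\Phi_{\rm full}(P)/\Phi_{\rm known}(P)<\kappa(R)$.

**The formula.** Separation of variables gives

$$\ln b=\Big[\frac{2a}\omega\arctan\frac u\omega-\ln(u^2+\omega^2)\Big]_{u_0}^{u_1}.$$

Substituting $u_0^2+\omega^2=1$ and $u_1^2+\omega^2=(8\gamma+2)/(4\gamma-1)^2$ yields (2.4).

The resulting $R$ is continuous in $\gamma$. As $\gamma\downarrow\gamma_0$, we have $b\to1$ and $R\to\varphi^2$. As $\gamma\uparrow2$, both arcsines tend to $\pi/2$, so

$$\ln R\sim\frac{2\sqrt2\,\pi}{\sqrt{2-\gamma}}.$$

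Every $R>\varphi^2$ is therefore obtained. The root is unique because any root equals the worst ratio. It tends to $2$ as $R\to\infty$, and the last display gives the stated asymptotics. □

## B PROOF FOR THEOREM 4.1

We use a standard estimate (cf. Rakhlin et al., 2012).

**Lemma B.1.** *Suppose PSGD uses unbiased gradients, of norm at most $\Gamma$, of a $\mu$-strongly convex function whose minimizer lies in the ball. Then its output has mean squared distance at most $\Gamma^2/(\mu^2m)$ from that minimizer.*

*Proof.* Let $e_k$ be the mean squared distance before step $k$, and put $Q=\Gamma^2/\mu^2$. Strong convexity and nonexpansiveness of the projection give

$$e_{k+1}\le(1-2/k)e_k+Q/k^2.$$

Thus $e_2\le Q$. Induction gives $e_{k+1}\le Q/k$, using $(k-2)/(k-1)\le(k-1)/k$. □

*Proof of Theorem 4.1.* All implicit constants depend only on $\mu,L,D,G_\pm,H$. The four steps cost at most $mH$, $mH$, $B'+H$ and $2mH$, so the total is at most $B$.

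First fix the rule. Since $\mathbb Ew=1$ and $w\le H$, we have $\mathbb P(w>0)\ge1/H$. A positive weight requires $Z\ge1$, so $1/H\le W\le H$. Assumption 2.1 gives

$$\|g(x)\|\le w\bar G\big(1+L\|x-x^*\|/G_-\big).\tag{B.1}$$

Hence $g$ is bounded on the first ball, and Lemma B.1 gives $\mathbb E\|y-x^*\|^2=O(1/m)$.

Condition on $y$. Let $N$ be the number of draws in Step 3, let $\sigma^2(y)$ be the variance of $g(y)$, and put

$$M_k=\sum_{j\le k}\big(g_j(y)-\nabla f(y)\big).$$

Wald's identities give

$$\mathbb EN\le(B'+H)/W,\qquad\mathbb E[\|M_N\|^2\mid y]=\sigma^2(y)\,\mathbb EN.$$

Set $\delta=B^{-1/4}$ and $N_0=(1-\delta)B'/W$. Hoeffding's inequality, applied to the work of the first $\lfloor N_0\rfloor$ draws, gives

$$\mathbb P(N\le N_0)\le\exp(-2\delta^2B'/H^3).$$

The error $\hat g-\nabla f(y)=M_N/N$ is bounded, so this event contributes $O(B^{-2})$ to its mean square. On the complement, its norm is at most $\|M_N\|/N_0$. By (B.1), $\mathbb E\sigma^2(y)\le\bar G^2V(1+O(m^{-1/2}))$. Consequently,

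$$\mathbb E\|\hat g-\nabla f(y)\|^2\le\frac{\bar G^2WV}B+O(B^{-5/4}).\tag{B.2}$$

In particular, $\mathbb E\|\hat g\|^2=O(1/m)$.

Now condition on $y$ and $\hat g$, and let $z$ minimize

$$F(x)=f(x)+\langle\hat g-\nabla f(y),x\rangle.$$

Then $\nabla f(z)=\nabla f(y)-\hat g$. Since $\nabla F(y)=\hat g$, we have $\|z-y\|\le\|\hat g\|/\mu$. On the second ball, $v(x)$ is unbiased for $\nabla F(x)$ and has norm $O(\|\hat g\|)$. Lemma B.1 gives $\mathbb E\|\hat x-z\|^2=O(m^{-2})$. Therefore

$$\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2}\le\big(\mathbb E\|\hat g-\nabla f(y)\|^2\big)^{1/2}+O(B^{-3/4}).$$

Squaring and using (B.2) proves (4.1).

It remains to analyze tuning. Let $\Delta$ be the uniform distance between the distribution functions of $P_c$ and of the empirical law $\hat P$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbb P(\Delta>t)\le2e^{-2mt^2}$ (Massart, 1990). Hence $\mathbb E\Delta^2\le1/m$.

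For each admissible $K$, the function $W_K+1/K$ is nondecreasing with values in $[0,2R]$. Thus $|J_{\hat P}(K)-J_{P_c}(K)|\le2R\Delta$. By the proof of Proposition 2.3, the selected rule satisfies

$$J_{P_c}(K)\le2\sqrt{\Phi_{\rm cap}(P_c)}+4R\Delta.$$

Since $WV\le J_{P_c}(K)^2/4$, we get $\mathbb E[WV]\le\Phi_{\rm cap}(P_c)+O(m^{-1/2})$. Applying (4.1) conditionally on Step 1 finishes the proof. □

## C PROOFS FOR THEOREMS 4.2 AND 4.3

The main lemma also covers random costs. Call a cost law $\lambda$ a *type*, so that deterministic costs are point masses. Fix a distribution of types and consider one component of random type.

A *schedule* is a deterministic sequence of grants to evaluations of this component, abandoned when the first evaluation finishes. In the known model it may depend on $\lambda$. In the full model it is either empty or runs one evaluation to completion. Let $\chi$ indicate that an evaluation finishes, and let $Z$ be the work performed.

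**Lemma C.1.** *Suppose a bounded $\psi(\lambda)\ge0$ satisfies*

$$\mathbb E[\psi(\lambda)^2\chi]\le\mathbb EZ\tag{C.1}$$

*for every schedule of the model. Fix $\epsilon>0$ and a bounded measurable map $\phi$ from types to $\mathbb R^k$. Let $\mathcal R$ be the minimax error over instances whose types are possible values of $\lambda$ and satisfy $\|\sum_iq_i\phi(\lambda_i)-\mathbb E\phi(\lambda)\|\le\epsilon$. If $B\to\infty$ and $B/n\to s<\infty$, then*

$$\liminf\frac{\sqrt{B\mathcal R}}{\bar G}\ge\mathbb E\psi(\lambda)-\frac{G_+}{G_-}\sqrt s.$$

*Proof.* **The instances.** Fix $\eta\in(0,1)$ and put $r=\min(\eta G_-,\mu D)$. Choose $\theta_0>0$ with $\theta_0\|\psi\|_\infty\le\min(\eta,r/(2G_+))$. Draw $\theta\in[-\theta_0,\theta_0]$ with density

$$h(\theta)=\theta_0^{-1}\cos^2\big(\pi\theta/(2\theta_0)\big),\qquad\text{for which }\int(h')^2/h=\pi^2/\theta_0^2.$$

Draw i.i.d. types $\lambda_i$, independent of $\theta$, and write $\psi_i=\psi(\lambda_i)$. Given these, draw independent signs with $\mathbb P(Y_i=1)=(1+\theta\psi_i)/2$. The evaluation costs are drawn from the types, independently of the signs. For a fixed unit vector $e$, define

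$$f_i(x)=\frac\mu2\|x\|^2-(1-\eta)G_iY_i\langle x,e\rangle,\qquad M=\frac1n\sum_iG_iY_i.$$

Then $x^*=(1-\eta)Me/\mu$ and $\nabla f_i(x^*)=(1-\eta)(M-G_iY_i)e$. So Assumption 2.1 holds whenever $|M|\le r$.

Write $\beta=\bar G\,\mathbb E\psi$. Given $\theta$, the variable $M$ has mean $\beta\theta\in[-r/2,r/2]$ and variance at most $G_+^2/n$. Also $q_i\le G_+/(nG_-)$. By Hoeffding's inequality, the instance lies in the required class except with probability $e^{-\Omega(n)}$.

**The information.** Fix an algorithm. In the full model, let its last evaluation finish even if the budget has ended. In every model the total work is then at most $B+R$.

Let $I$ be the set of components with a finished evaluation. Condition on the algorithm's random seed, all types and all evaluation costs. The law of these variables does not depend on $\theta$. Given them, the algorithm is a decision tree that reads the signs $Y_i$, $i\in I$, one at a time. The likelihood of its path is proportional to $\prod_{i\in I}(1+\theta\psi_iY_i)$. Its score is therefore

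$$\Sigma=\sum_{i\in I}\frac{\psi_iY_i}{1+\theta\psi_iY_i}.$$

In the order read, the summands are martingale differences with conditional variances $\psi_i^2/(1-\theta^2\psi_i^2)$. Hence

$$\mathbb E_\theta\Sigma=0,\qquad\mathbb E_\theta\Sigma^2\le\frac1{1-\eta^2}\sum_i\mathbb E_\theta[\psi_i^2;\,i\in I].$$

To bound the $i$th term, condition instead on the seed and on the types, costs and signs of all other components. Until an evaluation of $i$ finishes, the algorithm knows only that none has finished, together with $\lambda_i$ in the known model. Its grants to $i$ therefore follow a schedule. The conditioning does not change the law of the type and costs of $i$.

By (C.1), the $i$th term is at most the expected work spent on component $i$. Summing gives

$$\mathbb E_\theta\Sigma^2\le\frac{B+R}{1-\eta^2}.$$

**The error.** Let $\hat M$ be $\mu\langle\hat x,e\rangle/(1-\eta)$ clipped to $[-G_+,G_+]$. Then $\|\nabla f(\hat x)\|\ge(1-\eta)|\hat M-M|$. Since $|\hat M-M|\le2G_+$,

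$$\mathcal R\ge(1-\eta)^2\,\mathbb E(\hat M-M)^2-e^{-\Omega(n)}.\tag{C.2}$$

The function $\theta\mapsto\mathbb E_\theta\hat M$ is a polynomial with derivative $\mathbb E_\theta[\hat M\Sigma]$. Since $h$ vanishes at the endpoints, integration by parts gives

$$\mathbb E\big[(\hat M-\beta\theta)\big(\Sigma+h'(\theta)/h(\theta)\big)\big]=\beta.$$

Cauchy–Schwarz and the triangle inequality now yield

$$\big(\mathbb E(\hat M-M)^2\big)^{1/2}\ge\beta\Big(\frac{B+R}{1-\eta^2}+\frac{\pi^2}{\theta_0^2}\Big)^{-1/2}-\frac{G_+}{\sqrt n}.$$

Here (C.2) is read with $\mathcal R$ replaced by the worst-case error of the fixed algorithm. The resulting bound is uniform over algorithms, so it holds for their infimum. Multiply by $\sqrt B/\bar G$, take the lower limit, and let $\eta\downarrow0$. □

*Proof of Theorem 4.2.* Use deterministic costs drawn from $P$. Choose the coordinates of $\phi$ to be finitely many continuous functions defining a basic neighborhood inside $\mathcal N$. It remains to verify (C.1) with $\mathbb E\psi=\sqrt{\Phi_\star(P)}$.

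- In the known model, take $\psi=\sqrt C$. Finishing requires work $C$, so $C\chi\le Z$.
- In the full model, take $\psi\equiv\sqrt{\mathbb EC}$. Both possible schedules give equality.
- In the cap model, take the maximizer from Proposition 2.3. Let $\tau$ be the supremum of the total work that the schedule would grant to any one evaluation. Then $\chi\le\mathbf 1\{C\le\tau\}$ and $Z\ge C\wedge\tau$, so (2.3) implies (C.1). □

*Proof of Theorem 4.3.* Since $\Phi_{\rm known}\ge1$, Theorem 4.1 gives

$$\Pi_\star\le\max_P\frac{\Phi_\star(P)}{\Phi_{\rm known}(P)}+AB^{-1/4}.$$

For the reverse inequality, take a maximizing law $P$. Apply Theorem 4.2 with $s=0$ and

$$\mathcal N=\{Q:\mathbb E_Q\sqrt C<\mathbb E_P\sqrt C+\epsilon\},$$

and let $\epsilon\downarrow0$. Theorem 2.4 supplies the values. □

## D PROOF FOR THEOREM 5.1

The proof of Theorem 4.1 applies to random costs with $P_c=\sum_iq_i\lambda_i$ in the full and cap models. Jensen's inequality gives $\mathbb E_{P_c}\sqrt C\le\sum_iq_i\sqrt{c_i}$. The informed rule still has $W=V=\sum_iq_i\sqrt{c_i}$. Thus the upper bounds in Theorem 4.3 persist. The lower bounds persist because deterministic costs are a special case.

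**Known laws.** Write $\ell=\ell(\lambda_i)$. The minimum defining $\ell$ is attained because the ratio is lower semicontinuous. An optimal cap succeeds with probability at least $1/R$, since the numerator is at least $1$ and $\ell\le R$.

Accept component $i$ with probability $\ell^{-1/2}$. If it is accepted, restart with the optimal cap until an evaluation finishes, and set $w=\sqrt\ell$. After $j_0$ failures, remove the cap. This rule is bounded. Given $i$, its expected work is at most $\sqrt\ell+R(1-1/R)^{j_0}$, and $\mathbb E[w^2\mid i]=\sqrt\ell$. Apply Theorem 4.1, let $B\to\infty$, and then let $j_0\to\infty$. This gives $\limsup\Pi^\circ_{\rm known}\le1$.

For the lower bound, $\psi=\sqrt{\ell(\lambda)}$ satisfies (C.1) for any distribution of types. To see this, fix the type and the costs of all evaluations except the $j$th. That evaluation then faces a deterministic cap. So its expected work is at least $\ell$ times the probability that it finishes first. Summing over $j$ gives (C.1), and Lemma C.1 applies with $\phi=\sqrt\ell$.

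**Unknown laws, upper bound.** Let each attempt use an independent cap with survival function $1\wedge t^{-1}$ on $(0,R]$. For $T\sim\lambda_i$, an attempt has expected work $\mathbb E[1+\ln T]\le1+\ln R$ and success probability $p=\mathbb E[1/T]$.

We claim that $p\ge1/\ell$. For an optimal cap $t$, put $\bar t=\mathbb E[T\mid T\le t]$. Then $\mathbb E[T\wedge t]\ge\bar t$, and Jensen's inequality gives

$$1/\ell\le\mathbb P(T\le t)/\bar t\le\mathbb E[1/T;\,T\le t]\le p.$$

Put $k_j=\binom{2j}j4^{-j}$ and draw an independent integer $J$ with $\mathbb P(J\ge j)=k_j$. Make attempts $0,\dots,J$, stopping at the first success. Set $w=1/k_j$ if attempt $j$ succeeds, and $w=0$ if none does. Then $\mathbb E[w\mid i]=\sum_jp(1-p)^j=1$. The expected number of attempts is

$$\sum_jk_j(1-p)^j=p^{-1/2}\le\sqrt\ell.$$

So the expected work is at most $(1+\ln R)\sqrt\ell$.

By Wallis's product, $(2j+1)k_j^2$ decreases to $2/\pi$. Using $\sum_j(2j+1)k_jx^j=(1-x)^{-3/2}$, we obtain

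$$\mathbb E[w^2\mid i]=p\sum_j\frac{(1-p)^j}{k_j}\le\frac\pi2p^{-1/2}\le\frac\pi2\sqrt\ell.$$

To make the rule bounded, leave attempt $j_0$ uncapped. This preserves unbiasedness and does not increase the second moment. It adds at most $R(1-1/R)^{j_0}$ to the expected work. Theorem 4.1, followed by $B\to\infty$ and $j_0\to\infty$, proves the upper bound.

**Unknown laws, lower bound.** Take $R$ large, and set

$$\delta=1/\ln R,\qquad\ell_0=\delta^2R,\qquad t_+=\delta\ell_0>1,\qquad Q=(1-\delta)\ell_0\ln t_+.$$

Draw $t\in[1,t_+]$ with density $1/(t\ln t_+)$. A component of type $t$ has evaluation cost $t$ with probability $t/\ell_0$, and cost $R$ otherwise. The cap $t$ shows that $\ell\le\ell_0$. Hence $\rho^\circ\le\bar G^2\ell_0$ on every instance made of these types.

Fix a schedule. Suppose it has performed work $z<R$, and let $N_z(t)$ count the evaluations that have received at least $t$ units. Then $\int_0^\infty N_z(t)\,dt=z$. Since $t/\ell_0\le\delta$, the probability that nothing has finished is at least

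$$\mathbb E_t(1-t/\ell_0)^{N_z(t)}\ge\mathbb E_t\exp\Big(-\frac{tN_z(t)}{(1-\delta)\ell_0}\Big)\ge e^{-z/Q},$$

where the last step is Jensen's inequality.

If the schedule has total length $z_0<R$, integrating this bound gives

$$\mathbb EZ\ge Q(1-e^{-z_0/Q})\ge Q\,\mathbb E\chi.$$

If its length is at least $R$, then $R/Q\ge\ln R$ gives

$$\mathbb EZ\ge Q(1-e^{-R/Q})\ge Q(1-1/R).$$

Thus the constant $\psi^2=Q(1-1/R)$ satisfies (C.1). Lemma C.1 yields

$$\liminf\Pi^\circ_{\rm cap}\ge\Big(1-\frac1R\Big)\Big(1-\frac1{\ln R}\Big)(\ln R-3\ln\ln R)=\ln R-O(\ln\ln R).\qquad\square$$
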